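# A Latency Limit on Linear Secondary Frequency Control of Power Systems and a Two-Level Law That Attains Its Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between restoring the power balance and reaching the economic dispatch is studied for a linearized lossless power system with communication latency. The control law is any linear time-invariant law that measures only frequencies and stays stable when lines are added or strengthened. Suppose that the node parameters have bounded heterogeneity, and that two sets of nodes, each holding a fixed fraction of the damping, are separated by a latency $2\tau$. If the dispatch time is at most $T\ge\tau$, then the recovery time of the power balance is at least a constant times
$$\frac{\tau(\tau+\mu)}{\mu+T+\beta_nT^2}.$$
Here $\mu$ is the largest inertia-to-damping ratio and $\beta_n$ is the largest eigenvalue of the damping-normalized grid Laplacian. The order, gains and architecture of the law are unrestricted, and passivity is not assumed. A two-level law is presented that is stable on every grid and whose total control input has no overshoot. When all latencies are $O(\tau)$, it attains the order of the bound on well-conditioned grids and in the worst case over all grids. On a torus of side $N$ with translation-invariant laws, the optimal product of the two times has order $N^2$ for dispatch times between orders $N$ and $N^2$. A law that has to be stable only on one known torus achieves $O(N)$.

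## I. Introduction

After a change of load, a power system has to recover its power balance and then move the additional generation to the cheapest units. Traditionally, primary control arrests the frequency deviation, secondary control removes the imbalance, and tertiary control corrects the dispatch, each more slowly than the one before. Much recent work aims to merge these time scales [4]–[6].

Centralized secondary control, such as Power-Imbalance Allocation Control (PIAC) [2] or gather-and-broadcast control [4], keeps the marginal costs equal at all times. It cannot act before the measurements have crossed the system. Distributed control [5] acts at once, but its marginal costs reach consensus slowly. Xi, Lin, Shen and van Schuppen [1] proposed Multi-Level PIAC (MLPIAC) as a compromise, with centralized control inside areas and consensus between them. They asked for a law that removes the imbalance without extra oscillation and also converges quickly to the minimal cost. Their analysis leaves out communication delays.

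It is thus natural to ask how good such a compromise can be. Existing results do not answer this question. The transient analyses in [3], [7] concern particular laws. The results on delays [8], [9] and on network-independent design [10] are sufficient conditions for stability. The limitations in [11], [12] concern the coherence of lattices under static or locally first-order feedback. The effect of latency on the choice of architecture is studied for consensus systems in [14]. Controllers with a finite propagation speed are characterized for a known plant in [13].

In this paper we compare all linear time-invariant laws that use frequency measurements and respect the latencies. We require stability on a grid and on all its reinforcements. Stability proofs based on energy functions typically give at least this much. The contributions are the following.

1. A lower bound on the recovery time $T_f$ in terms of the dispatch time $T_d$ is proven (Theorem IV.1). For weakly coupled regions with small inertia and $T_d\ge\tau$, it reads $T_fT_d\gtrsim\tau^2$. Recovering the balance $R$ times faster than the latency then makes the dispatch at least of order $R$ times slower than the latency.
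2. A two-level law is proposed that is stable on every grid and has no overshoot in the total input (Theorem III.2). Under the conditions of Corollary IV.2 it matches the lower bound up to constants, so further levels cannot improve the order.
3. The order of the optimal trade-off is determined on a fixed toric lattice for translation-invariant laws. Explicit constants are given for two identical areas (Section V).

Conformal mapping of a forbidden set of values is the classical approach to gain margins, due to Khargonekar and Tannenbaum [15]. Here it is applied to every cut of a network and combined with the latency constraint. Our law takes the network-independent measurement of the imbalance from PIAC [2], and its local filters are in the spirit of frequency shaping [16]. Nonlinear and time-varying laws, line losses and saturation are not treated.

Section II gives the model and the problem. Section III presents the two-level law, and Section IV proves the lower bound. Section V contains the case studies and Section VI concludes.

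## II. Dynamic model and secondary control

Let $\mathcal V=\{1,\dots,n\}$ be the set of nodes. We consider
$$\dot\theta=\omega,\qquad M\dot\omega=P-D\omega-L\theta+u. \tag{1}$$
The positive diagonal matrices $M$ and $D$ contain the inertias and damping coefficients. The vector $P$ is the power disturbance and $u$ is the secondary control input. The *grid* $L$ is the Laplacian of a connected graph with positive weights. This is the model of [1], linearized at a secure equilibrium, with the passive buses eliminated and with inertia at each remaining node. The smallest nonzero and the largest eigenvalue of $D^{-1}L$ are denoted by $\beta_2$ and $\beta_n$.

The system starts at rest, and a constant $P$ is switched on at $t=0$. Write $P_s=\mathbf 1^TP$ and $u_s=\mathbf 1^Tu$. The economic dispatch minimizes $\frac12\sum_i\alpha_iu_i^2$ subject to $P_s+u_s=0$. Its solution is
$$u^*=-wP_s,\qquad w_i=\alpha_i^{-1}\Big/\sum_j\alpha_j^{-1}.$$

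**Assumption II.1.** There are $\mu>0$ and $\kappa\ge1$ such that, after a common scaling of the prices,
$$\mu/\kappa\le M_i/D_i\le\mu,\qquad 1\le\alpha_iD_i\le\kappa,\qquad i\in\mathcal V.$$

This assumption holds throughout. The letter $C$ denotes constants that depend only on $\kappa$. Put $Y(s)=Ms+D$ and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Further notation is collected in Appendix A.

Information needs a time $\tau_{ij}$ to travel between nodes $i$ and $j$. Since messages can be relayed, we take $(\tau_{ij})$ to be a metric. Its diameter is $\Delta=\max_{i,j}\tau_{ij}$.

**Definition II.2.** An *admissible law* is a feedback $\hat u=-K(s)\hat\omega$, where $K$ is analytic in some right half-plane, is real on the real axis, and satisfies the following as $s\to+\infty$:

1. $K(s)/s\to K_\infty$, and $M+K_\infty$ has a positive definite symmetric part;
2. $K_{ij}(s)=O(se^{-\tau_{ij}s})$ for all $i,j$.

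The first condition expresses well-posedness. Every proper law satisfies it with $K_\infty=0$, and virtual inertia is also allowed. The second condition expresses the latency. PIAC, distributed averaging and MLPIAC with any partition are admissible once their messages are delayed accordingly.

The closed loop is $\hat\theta=X\hat P$, where
$$J=sY+sK+L,\qquad X=J^{-1}. \tag{2}$$
For large real $s$, the matrix $J$ has a positive definite symmetric part and $X=O(s^{-2})$.

**Definition II.3.** A law is *stable on $L$* if $X$ extends analytically to $\mathbb C_+$. A *reinforcement* of $L$ is a grid $L+L'$, where $L'$ is a Laplacian with nonnegative weights, possibly zero.

Only poles in the open right half-plane are excluded, and no stability margin is required.

**Definition II.4.** The *recovery time* and the *dispatch time* of a law on a grid are
$$T_f=\sup_{\|P\|_1\le1}\int_0^\infty|P_s+u_s|\,dt,\qquad T_d=\sup_{\|P\|_\alpha\le1}\int_0^\infty\|u-u^*\|_\alpha^2\,dt .$$

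Thus $T_f$ is the unbalanced energy per unit of disturbance. When the balance holds, $\frac12\|u-u^*\|_\alpha^2$ is the excess over the minimal cost. In $T_d$ it is compared with $\frac12\|P\|_\alpha^2$, the cost of compensating each disturbance at its own node.

**Problem II.5.** Given $T$, find the least $T_f$ among the admissible laws that have $T_d\le T$ and are stable on every reinforcement of the grid. Find a law that attains its order.

## III. Two-level control approach

### A. Definition of the law

For parameters $r\ge1$ and $m\ge\mu$, let
$$p(s)=\frac{1+\mu s}{r+ms},\qquad H(s)=\frac{Y(s)}{p(s)},\qquad \eta(t)=\frac\mu m e^{-rt/m}+\frac{1-e^{-rt/m}}{r}.$$
The function $\eta$ is the step response of $p$. It satisfies
$$0<\eta(t)\le\min\{1,(\mu+t)/m\}. \tag{3}$$
Put $k_0=\eta(\Delta)-\eta(0)$ and $y_s=\mathbf 1^TY\mathbf 1$.

**Definition III.1.** The upper level forms a sum $\Sigma$ and a reference frequency $\omega_c$:
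$$\Sigma=\sum_j(M_j\dot\omega_j+D_j\omega_j-u_j),\qquad \hat\omega_c=-\frac{k_0\,s\,e^{-s\Delta}}{(s+r/m)\,y_s}\,\hat\Sigma . \tag{4}$$
At the lower level, node $i$ applies
$$\hat u_i=Y_i\hat\omega_i-H_i(\hat\omega_i-\hat\omega_c)-w_ie^{-s\Delta}\hat\Sigma . \tag{5}$$

Each node adds virtual inertia and damping immediately, and receives its economic share of the imbalance after the time $\Delta$. For $r=1$ and $m=\mu$, the law is centralized: $u=-w\Sigma(t-\Delta)$. Any larger number can replace $\Delta$, so the sum may also be collected through a tree of area controllers.

### B. Properties of the law

**Theorem III.2.** Let $T\ge\Delta$ and $\beta\ge0$. If $T+\beta T^2\ge\mu$, choose $r=1+\beta T$ and $m=rT$. Otherwise choose $r=1$ and $m=\mu$. Then the following hold.

(a) The law (4), (5) is admissible and is stable on every grid. On every grid, $\omega\to0$ and $u\to u^*$ exponentially.

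(b) On every grid, $P_s+u_s(t)=\eta(t)P_s$ for $0<t<\Delta$, and $P_s+u_s(t)=0$ for $t>\Delta$. In particular $u_s$ has no overshoot, and
$$T_f\le\frac{2\Delta(\Delta+\mu)}{\mu+T+\beta T^2}.$$

(c) On every grid with $\beta_2\ge\beta$, we have $T_d\le CT$.

*Proof.* (a) Write $\mu_i=M_i/D_i$. Division gives $H=M's+Z$, where $M'=(m/\mu)M$ and
$$Z_i(s)=D_i\Big[r+\Big(\frac m\mu-r\Big)\Big(1-\frac{\mu_i}\mu\Big)\frac{\mu s}{1+\mu s}\Big].$$
For $\operatorname{Re}s\ge0$, the real part of $\mu s/(1+\mu s)$ lies in $[0,1]$. Hence
$$\operatorname{Re}Z_i(s)\ge rD_i/\kappa,\qquad M_i'\ge mD_i/\kappa. \tag{6}$$

The law has the form $\hat u=(Y-H)\hat\omega-e^{-s\Delta}q\hat\Sigma$ with a proper rational vector $q$. Eliminating $\Sigma$ gives
$$K=H-Y+\frac{e^{-s\Delta}\,q\,\mathbf 1^TH}{1-e^{-s\Delta}\mathbf 1^Tq}.$$
So the law is admissible, with $M+K_\infty=M'$.

Summing (1) shows that $\Sigma=P_s$ on every grid. Let $\tilde\omega=\omega-\omega_c\mathbf 1$, and let $\tilde\theta$ be its integral. Substituting (5) into (1) gives
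$$(sH+L)\hat{\tilde\theta}=(I-e^{-s\Delta}w\mathbf 1^T)\hat P. \tag{7}$$
By (6), $H+L/s$ has a positive definite Hermitian part in $\mathbb C_+$. Hence $G=(sH+L)^{-1}$ is analytic there. Together with (4), this proves stability. Convergence is shown at the end of the proof.

(b) The transform of $P_s+u_s$ is $\mathbf 1^TY\hat\omega$. By (7), it equals
$$p\,\mathbf 1^TH\hat{\tilde\omega}+y_s\hat\omega_c=\Big[\frac{p}{s}(1-e^{-s\Delta})-\frac{k_0e^{-s\Delta}}{s+r/m}\Big]P_s .$$
For $t>\Delta$ we have $\eta(t)-\eta(t-\Delta)=k_0e^{-r(t-\Delta)/m}$, so the two terms cancel there. This gives the stated profile.

In the first case of the tuning, (3) gives $T_f\le\Delta(\mu+\Delta/2)/m$, with $m=T+\beta T^2\ge\mu$. In the second case, $T_f=\Delta$ and $T+\beta T^2<\mu$. The bound follows in both cases.

(c) Split $P=P_0+P_1$ with $P_1=wP_s$. The two parts are orthogonal for $\|\cdot\|_\alpha$, and $\mathbf 1^TP_0=0$. By (5) and (7),
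$$\hat u-\frac{u^*}{s}=(Y-H)\hat{\tilde\omega}+Y\mathbf 1\hat\omega_c+\frac{1-e^{-s\Delta}}{s}P_1,\qquad \hat{\tilde\omega}=GP_0+(1-e^{-s\Delta})GP_1. \tag{8}$$
The third term of the error has squared norm at most $\Delta\|P\|_\alpha^2$. In the second case of the tuning it is the only term. We therefore assume the first case, where $m/r=T$.

On the imaginary axis, $|Y_i/y_s|\le\kappa D_i/D_s$. Also $|k_0|\le1$ and $P_s^2\le D_s\|P\|_\alpha^2$. So the second term has squared norm at most $\kappa^3T\|P\|_\alpha^2/2$.

For the first term, consider $M'\ddot\vartheta+Z\dot\vartheta+L\vartheta=v$, with the filter $Z$ initially at rest. By (6) and Parseval's identity,
$$\int_0^t\dot\vartheta^T(Z\dot\vartheta)\,dt'\ge\frac r\kappa\int_0^t\|\dot\vartheta\|_D^2\,dt'.$$
By the energy balance, the left side is at most the initial energy relative to the equilibrium. For the step $P_0$, this energy is $\frac12P_0^TL^\dagger P_0$. For an impulse of size $v$, it is $\frac12v^T(M')^{-1}v$. Therefore
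$$\|GP_0\|_{2,D}^2\le\frac{\kappa}{2r\beta_2}\|P_0\|_{D^{-1}}^2,\qquad \|sGv\|_{2,D}^2\le\frac{\kappa^2}{2rm}\|v\|_{D^{-1}}^2. \tag{9}$$
At $s=i\nu$ we have
$$|H_j-Y_j|^2\le D_j^2\big((r-1)^2+m^2\nu^2\big),\qquad |1-e^{-s\Delta}|\le\min\{2,\Delta|\nu|\}.$$
By (8) and (9), the first term thus has squared norm at most
$$C\Big[\frac{(r-1)^2}{r\beta_2}+\frac{(r-1)^2\Delta^2}{rm}+\frac mr\Big]\|P\|_\alpha^2\le C\Big[\frac{\beta}{\beta_2}T+\frac{\Delta^2}T+T\Big]\|P\|_\alpha^2 .$$
This proves (c).

The estimates (9) hold for both tunings and every $\beta_2>0$. Hence $\omega$ and $u-u^*$ are square integrable on every grid. For $t>\Delta$ they are exponential polynomials, so they decay exponentially. $\square$

**Remark III.3.** With $\beta=0$, the law uses no information about the grid. Part (b) uses only that the line flows sum to zero, so it also holds for sinusoidal flows.

## IV. Analysis of the latency limit

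We call the latencies *$(\gamma,\tau)$-separated*, with $\gamma,\tau>0$, if there are sets $A,B\subset\mathcal V$ such that
$$\sum_{i\in A}D_i\ge\gamma D_s,\qquad \sum_{i\in B}D_i\ge\gamma D_s,\qquad \tau_{ij}\ge2\tau\quad(i\in A,\ j\in B).$$
The other nodes and all other latencies are arbitrary.

**Theorem IV.1.** Let Assumption II.1 hold, and let the latencies be $(\gamma,\tau)$-separated. Consider an admissible law that is stable on every reinforcement of $L$. If its dispatch time on $L$ is at most $T$, where $T\ge\tau$, then its recovery time on $L$ satisfies
$$T_f\ \ge\ c\,\frac{\tau(\tau+\mu)}{\mu+T+\beta_nT^2}. \tag{10}$$
The constant $c>0$ depends only on $\kappa$ and $\gamma$.

**Corollary IV.2.** Let the latencies be $(\gamma,\tau)$-separated. There is a constant $C_0$, depending only on $\kappa$, such that the following hold for $T\ge C_0\Delta$.

(a) The infimum $T_f^\star$ in Problem II.5 satisfies
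$$c\,\frac{\tau(\tau+\mu)}{\mu+T+\beta_nT^2}\le T_f^\star\le C\,\frac{\Delta(\Delta+\mu)}{\mu+T+\beta_2T^2}.$$

(b) Let $\overline T_f$ and $\overline T_d$ be the suprema of $T_f$ and $T_d$ over all grids. Among the admissible laws that are stable on all grids and have $\overline T_d\le T$,
$$c\,\frac{\tau(\tau+\mu)}{\mu+T}\le\inf\overline T_f\le C\,\frac{\Delta(\Delta+\mu)}{\mu+T}.$$

The bounds in (b) have the same order when $\Delta/\tau$ is bounded. So do those in (a) if $\beta_n/\beta_2$ is bounded as well.

*Proof.* For the upper bounds, apply Theorem III.2 with $T/C_0$ in place of $T$, and with $\beta=\beta_2$ or $\beta=0$. For the lower bounds, apply Theorem IV.1. In (b), let $L\to0$. $\square$

**Remark IV.3.** The mechanism is as follows. Until a message arrives, a region cannot distinguish a net imbalance from a power transfer between itself and a distant region. A fast reaction to the first is therefore also a reaction to the second, where it acts against the economic dispatch. Stability for all line strengths limits how quickly this reaction can be withdrawn.

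In the following we prove Theorem IV.1. Performance is used only on the grid $L$, through two inequalities. Define
$$a^T=\mathbf 1^TYX,\qquad E=(sY+L)X-I+w\mathbf 1^T .$$
The transform of $P_s+u_s$ is $a^TP$, and that of $u-u^*$ is $EP/s$. Definition II.4 and the Cauchy–Schwarz inequality give
$$|a_i(s)|\le T_f\quad(s\in\mathbb C_+),\qquad \|E(s)\|_\alpha\le\sqrt{sT/2}\quad(s>0). \tag{11}$$

Let $\Omega=\mathbb C\setminus(-\infty,0]$. We call an analytic map $\mathbb C_+\to\Omega$ a *slit function*. The reciprocal of a slit function is a slit function.

**Lemma IV.4.** On every reinforcement of $L$, and for all $i\ne j$, the function $\chi=(e_i-e_j)^TX(e_i-e_j)$ is a slit function.

*Proof.* Adding a line of weight $\ell>0$ between $i$ and $j$ changes $\chi$ into $\chi_\ell=\chi/(1+\ell\chi)$. Both functions are analytic in $\mathbb C_+$, and $(1+\ell\chi)(1-\ell\chi_\ell)=1$. So $\chi$ omits every value $-1/\ell$.

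For large real $s$, $\chi$ is positive and tends to zero, so it is not constant. Its image is therefore open, and it omits $0$ as well. $\square$

From now on, $X$ and $J=X^{-1}$ refer to the grid $L$. The matrix $J$ is meromorphic in $\mathbb C_+$. We separate its synchronous part by defining
$$\zeta^T=\frac{\mathbf 1^TJ}{\mathbf 1^TJ\mathbf 1},\qquad S=J-J\mathbf 1\zeta^T .$$
Then
$$S\mathbf 1=0,\qquad \mathbf 1^TS=0,\qquad XS=I-\mathbf 1\zeta^T. \tag{12}$$
For sets of nodes $U$ and $V$, write $S_{UV}=\mathbf 1_U^TS\mathbf 1_V$.

**Lemma IV.5.** If $U$ is a nonempty proper subset of $\mathcal V$, then $S_{UU}$ is a slit function. If $U,V,W$ form a partition of $\mathcal V$ into nonempty sets, then $S_{UU}S_{VV}-S_{UV}S_{VU}$ is a product of two slit functions. Moreover, $S$ and $\zeta$ are analytic in $\mathbb C_+$.

*Proof.* Take a partition $\{U,W\}$ or $\{U,V,W\}$, and let $R$ be the matrix whose columns are the indicators of its parts. Let $L'$ be the sum of the Laplacians of the complete graphs on the parts. The kernel of $L'$ is the range of $R$. For large real $s$, the positivity of the symmetric part of $J$ gives
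$$(J+kL')^{-1}\longrightarrow R(R^TJR)^{-1}R^T\qquad(k\to\infty).$$
Apply Lemma IV.4 to $L+kL'$, with $i\in U$ and $j\in W$. By Lemma B.2, the limit
$$\chi_\infty=(e_U-e_W)^T(R^TJR)^{-1}(e_U-e_W)$$
extends to a slit function.

For large real $s$, let $\vartheta$ solve $R^TJR\vartheta=e_U-e_W$. Then $\mathbf 1^TJR\vartheta=0$, so $R^TSR\vartheta=e_U-e_W$. By (12), this last equation is unchanged when a constant is subtracted from $\vartheta$. We may thus take $\vartheta_W=0$ and $\vartheta_U=\chi_\infty$ in it.

For two parts, this gives $S_{UU}=1/\chi_\infty$. For three parts, Cramer's rule gives
$$S_{UU}S_{VV}-S_{UV}S_{VU}=S_{VV}/\chi_\infty .$$
These identities extend to $\mathbb C_+$, which proves the first two statements.

For disjoint $U$ and $V$,
$$S_{UV}+S_{VU}=S_{U\cup V,U\cup V}-S_{UU}-S_{VV}. \tag{13}$$
If $U\cup V=\mathcal V$, then $S_{UV}=S_{VU}=-S_{UU}$. Hence in all cases the sum and the product of $S_{UV}$ and $S_{VU}$ are analytic, so neither function has a pole. Taking singletons shows that $S$ is analytic. By (12), so is $\zeta$. $\square$

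The next lemma turns the dispatch time into a bound at the frequencies of the latency. Put $\Lambda=\mu+T+\beta_nT^2$.

**Lemma IV.6.** For every set of nodes $V$ and for $\operatorname{Re}s\ge1/\tau$,
$$\|S(s)\mathbf 1_V\|_1+\|L\mathbf 1_V\|_1\le CD_s\Lambda\,\tau^{-2}|s\tau|^4. \tag{14}$$

*Proof.* We first work at $s_0=1/(2\kappa^2T)$, where (11) gives $\|E\|_\alpha\le1/(2\kappa)$. Let $f=S(s_0)\mathbf 1_V$. By (12), $\mathbf 1^Tf=0$ and
$$f+Ef=(s_0Y+L)\mathbf 1_V-(\zeta^T\mathbf 1_V)\,s_0Y\mathbf 1 .$$
The projection $\Pi=I-Y\mathbf 1\mathbf 1^T/y_s$ fixes $f$ and annihilates $Y\mathbf 1$. It is orthogonal for the weight $Y(s_0)^{-1}$. The numbers $\alpha_iY_i(s_0)$ differ from each other by a factor of at most $\kappa^2$, so $\|\Pi\|_\alpha\le\kappa$. Applying $\Pi$ yields
$$\|f\|_\alpha\le2\kappa\|(s_0Y+L)\mathbf 1_V\|_\alpha\le2\kappa^{3/2}(s_0+\mu s_0^2+\beta_n)\sqrt{D_s}.$$
Since $\|f\|_1\le\sqrt{D_s}\|f\|_\alpha$, we obtain for all $U$ and $V$
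$$|S_{UV}(s_0)|\le\Gamma_0:=2\kappa^{3/2}(s_0+\mu s_0^2+\beta_n)D_s\le CD_s\Lambda s_0^2 .$$

Now let $s\in\mathbb C_+$, and put
$$\Gamma=\Gamma_0Q^2,\qquad Q=\frac{|s|^2+s_0^2}{s_0\operatorname{Re}s}.$$
Lemmas IV.5 and B.1 give $|S_{UU}(s)|\le\Gamma$. For disjoint $U$ and $V$ they also give
$$|S_{UU}S_{VV}-S_{UV}S_{VU}|\le2\Gamma^2 .$$
With (13), it follows that $|S_{UV}+S_{VU}|\le3\Gamma$ and $|S_{UV}S_{VU}|\le3\Gamma^2$. Hence $|S_{UV}|\le4\Gamma$.

For arbitrary $U$ and $V$, (12) gives
$$S_{UV}=S_{U\setminus V,\,V}-S_{U\cap V,\,\mathcal V\setminus V},$$
so $|S_{UV}|\le8\Gamma$. Choosing $U$ by the signs of the real and imaginary parts of $S\mathbf 1_V$ gives $\|S\mathbf 1_V\|_1\le32\Gamma$.

If $\operatorname{Re}s\ge1/\tau$, then $|s|\ge s_0$ and $Q\le2\tau|s|^2/s_0$. This bounds the first term of (14). The second term is at most $\beta_nD_s\le D_s\Lambda/\tau^2$. $\square$

*Proof of Theorem IV.1.* Put
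$$\varepsilon=\frac{T_f\Lambda}{\tau(\tau+\mu)}.$$
We must bound $\varepsilon$ from below, and may assume $\varepsilon\le1$. The plan is to construct a function that carries the delay $\tau$, although for small $\varepsilon$ it is close to a function without delay.

For $\operatorname{Re}s\ge1/\tau$ we have $|y_s|\ge D_s(\tau+\mu)/(\kappa\tau)$. By (11) and (14), for every $V$,
$$\frac{\max_i|a_i|}{|y_s|}\big(\|S\mathbf 1_V\|_1+\|L\mathbf 1_V\|_1\big)\le C\varepsilon|s\tau|^4. \tag{15}$$
Write $\zeta_V=\zeta^T\mathbf 1_V$ and $y_V=\sum_{i\in V}Y_i$. By (12), $a^TS=\mathbf 1^TY-y_s\zeta^T$. Hence (15) gives
$$|\zeta_V-y_V/y_s|\le C\varepsilon|s\tau|^4. \tag{16}$$

Let $U_B$ be the set of nodes at latency at least $\tau$ from every node of $B$, and let $U_A$ be its complement. By the triangle inequality, each node of $U_A$ is at latency at least $\tau$ from every node of $A$. Define
$$F=\frac{\zeta_B}{y_s}\sum_{i\in U_A}a_i\big((J-L)\mathbf 1_A\big)_i+\frac{\zeta_A}{y_s}\sum_{i\in U_B}a_i\big((J-L)\mathbf 1_B\big)_i .$$
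By (2), only entries $sK_{ij}$ with $\tau_{ij}\ge\tau$ occur in these sums. The other factors grow at most polynomially, by (11) and (16). So, for some $k$,
$$F(s)=O(s^ke^{-\tau s})\qquad(s\to+\infty). \tag{17}$$

Now substitute $J\mathbf 1_V=S\mathbf 1_V+\zeta_VJ\mathbf 1$. The sets $U_A$ and $U_B$ partition $\mathcal V$, and $a^TJ\mathbf 1=y_s$. The terms that contain $J\mathbf 1$ therefore add up to $\zeta_A\zeta_B$, and
$$F=\zeta_A\zeta_B+\frac{\zeta_B}{y_s}\sum_{i\in U_A}a_i\big((S-L)\mathbf 1_A\big)_i+\frac{\zeta_A}{y_s}\sum_{i\in U_B}a_i\big((S-L)\mathbf 1_B\big)_i .$$
In particular, $F$ is analytic in $\mathbb C_+$.

Let $F_0=y_Ay_B/y_s^2$. Then $|F_0|\le1$ in $\mathbb C_+$, and $F_0\ge(\gamma/\kappa)^2$ on the positive real axis. By (15) and (16),
$$|F-F_0|\le C\varepsilon|s\tau|^8\qquad(\operatorname{Re}s\ge1/\tau).$$
Together with (17), Lemma B.4 gives $\varepsilon\ge c(\kappa,\gamma)$. $\square$

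## V. Case study

### A. A toric lattice

On a large lattice, $\beta_n/\beta_2$ is large and Corollary IV.2(a) leaves a gap. We close this gap for translation-invariant laws, the class used in [11], [12].

Let $\mathcal V=\mathbb Z_N^d$, with $N\ge5$ and identical nodes with $M_i=\mu D_i$. Let neighboring nodes be joined by lines of weight $b$, and let a message take the time $\delta$ per hop. Put $\tau=N\delta/4$, so that $\Delta\le2d\tau$.

**Theorem V.1.** Consider a translation-invariant admissible law that is stable on this lattice for every line weight $b'\ge b$. If $T_d\le T$ at the weight $b$, where $T\ge\tau$, then at that weight
$$T_f\ge c\,\frac{\tau(\tau+\mu)}{\mu+T+\beta_2T^2},$$
with an absolute constant $c>0$.

*Proof.* Here $D$ and $Y$ are scalars, and $\kappa=1$. For $k\in\mathbb Z$, the vector $(e^{2\pi ikx_1/N})_x$ is an eigenvector of $J$, with eigenvalue
$$J_k=\sum_xJ_{0x}e^{2\pi ikx_1/N}.$$
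Its eigenvalue for $L$ is $b\lambda_k$, where $\lambda_k=4\sin^2(\pi k/N)$. Note that $b\lambda_k\le k^2D\beta_2$. Put $X_k=1/J_k$.

Let $N\nmid k$. Raising $b$ by $\ell$ changes $X_k$ into $X_k/(1+\ell\lambda_kX_k)$. As in Lemma IV.4, $X_k$ and $J_k$ are slit functions. At $s_0=1/(2T)$, (11) gives $|(s_0Y+b\lambda_k)X_k-1|\le1/2$. Hence
$$|J_k(s_0)|\le2D(s_0+\mu s_0^2+k^2\beta_2).$$
With $\Lambda=\mu+T+\beta_2T^2$, Lemma B.1 now yields
$$|J_k(s)|\le Ck^2D\Lambda\tau^{-2}|s\tau|^4\qquad(\operatorname{Re}s\ge1/\tau).$$
For the mode $k=0$, (11) gives $|X_0|\le T_f/|Y|$.

Fix a smooth 1-periodic function $g\ge0$ that equals $1$ on $[1/3,2/3]$ and vanishes on $[-1/4,1/4]$. Its Fourier coefficients satisfy $\sum_kk^2|g_k|<\infty$, and
$$g^*:=\sum_{N\mid k}g_k=\frac1N\sum_{x=0}^{N-1}g(x/N)\ge\frac15 .$$
Define
$$F=\frac{X_0}{g^*}\sum_xJ_{0x}\,g(x_1/N)=1+\frac{X_0}{g^*}\sum_{N\nmid k}g_kJ_k .$$
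The first expression involves only nodes at least $N/4>1$ hops from the origin, so $F$ satisfies (17). The second expression shows that $F$ is analytic in $\mathbb C_+$ and that
$$|F-1|\le C\frac{T_f\Lambda}{\tau(\tau+\mu)}|s\tau|^4\qquad(\operatorname{Re}s\ge1/\tau).$$
Lemma B.4 completes the proof. $\square$

The law of Section III is translation-invariant here. For $T\ge C_0\Delta$, it matches this bound up to a factor that depends only on $d$.

Now fix $d,\mu,D,b,\delta$ and let $N$ grow. Then $\beta_2$ has order $N^{-2}$. For $C_0\Delta\le T=O(N^2)$, the optimal recovery time in this class therefore satisfies
$$T_f^\star\,T\asymp N^2 .$$
At one end is centralized control, with both times of order $N$. At the other end, a recovery time independent of $N$ requires a dispatch time of order $N^2$, the time scale of diffusion. This holds even though messages cross the lattice in a time of order $N$.

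**Remark V.2.** Causality alone does not imply this limit. Suppose that the lattice is known exactly. After the time $\delta$, node $i$ can compute
$$P_i=M_i\dot\omega_i+D_i\omega_i+(L\theta)_i-u_i.$$
It can then apply $u_i(t)=-P_i(t-\delta)+P_i(t-\Delta)-w_iP_s(t-\Delta)$.

This law is admissible, translation-invariant and stable on the known lattice. It has $T_f=\delta$ and $T_d\le\Delta$, so the product is $O(N)$. By Theorem V.1, for large $N$ it must become unstable for some larger line weight. The additional factor $N$ is thus the price of stability for unknown line weights.

### B. Two identical areas

The constant obtained in Theorem IV.1 is very small. For two areas, a direct argument gives a moderate one.

**Proposition V.3.** Consider two identical nodes with $M_i=\mu D_i$ and latency $\Delta$, and let $T\ge\Delta$. Every admissible law that is stable for all line weights and has $\overline T_d\le T$ satisfies
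$$\overline T_f\ge\frac{\Delta^2}{48(T+\mu)}.$$
If also $2T\ge\mu$, then the law (4), (5) with $r=1$ and $m=2T$ has $\overline T_d\le T$ and $\overline T_f\le\Delta(\Delta+2\mu)/(4T)$.

*Proof.* Normalize $D_i=1$, and put $X_\pm=\frac12(1,\pm1)X(1,\pm1)^T$. We may assume that $\overline T_f$ is finite. Let the line weight tend to zero. By Lemmas IV.4 and B.2, $X_-$ tends to a slit function. By (11) and Vitali's theorem, $X_+$ tends to an analytic function with $|X_+|<\overline T_f$. We keep the same names for the limits. As $s\to+\infty$, both tend to zero and $X_+-X_-=O(e^{-\Delta s})$.

The function
$$\psi=(X_-+\overline T_f)^{1/3}(X_++\overline T_f)^{-1/3}$$
has positive real part, and $\psi-1=O(e^{-\Delta s})$. Apply Lemma B.3 to $(\psi-1)/(\psi+1)$, with $\sigma_1\to0$. This gives $\psi(s)\le\coth(\Delta s/2)$ for $s>0$. At $s_1=2/\Delta$, therefore,
$$X_-(s_1)\le(2\coth^31-1)\overline T_f<3.53\,\overline T_f .$$
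At $s_0=8/(9T)<s_1$, (11) gives $s_0(1+\mu s_0)X_-(s_0)\ge1/3$. By Lemma B.1,
$$\frac8{27(T+\mu)}\le s_0^2X_-(s_0)\le s_1^2X_-(s_1)\le\frac{14.12\,\overline T_f}{\Delta^2}.$$
This proves the lower bound.

For the law (4), (5), symmetric and antisymmetric disturbances decouple. A symmetric disturbance gives $u-u^*=\eta P$ up to the time $\Delta$ and zero afterwards, so its dispatch time is at most $\Delta$. An antisymmetric one gives
$$\hat u=-\frac{(m-\mu)s}{ms^2+s+\beta_2}P,$$
with dispatch time $(m-\mu)^2/(2m)\le T$. The bound on $\overline T_f$ follows from (3). $\square$

As $\mu/\Delta\to0$, the optimal value of $\overline T_f\,T/\Delta^2$ is thus asymptotically between $1/48$ and $1/4$.

## VI. Conclusion

For linear time-invariant laws that measure only frequencies and tolerate reinforcement of the grid, latency couples the recovery of the power balance to the economic dispatch. Under the separation assumption, a recovery much faster than the latency forces a dispatch much slower than the latency, unless the grid is strong. No choice of areas, levels or gains avoids this. In the cases where our bounds match, local virtual inertia and damping with one delayed coordinator give the optimal order.

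The exact constants are not determined. A gap also remains for general laws on a single grid with large $\beta_n/\beta_2$. The two-level law uses the exact values of $M_i$ and $D_i$ and the derivative of the frequency, and its sensitivity to errors in these has not been analyzed. The lower bound does not apply to laws that measure tie-line flows, or to adaptive laws that identify the grid.

## Appendix A. Notation

The vector $\mathbf 1$ has all entries equal to one, $\mathbf 1_U$ is the indicator of $U$, and $e_i$ is a unit vector. A hat denotes the Laplace transform, $L^\dagger$ is the pseudoinverse, and $D_s=\sum_iD_i$.

For a positive diagonal matrix $\Theta$, we write $\|x\|_\Theta^2=x^*\Theta x$ and use the same symbol for the induced matrix norm. We write $\alpha=\operatorname{diag}(\alpha_i)$. For the transform of a signal $x$, we put $\|\hat x\|_{2,D}^2=\int_0^\infty\|x\|_D^2\,dt$. Assumption II.1 gives
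$$\|x\|_{D^{-1}}\le\|x\|_\alpha\le\sqrt\kappa\,\|x\|_{D^{-1}}.$$

## Appendix B. Preliminaries on analytic functions

The following are consequences of the classical theorems of Schwarz–Pick, Vitali and Phragmén–Lindelöf [17], [18].

**Lemma B.1.** If $\phi$ is a slit function and $s_0>0$, then
$$|\phi(s)|\le\Big(\frac{|s|^2+s_0^2}{s_0\operatorname{Re}s}\Big)^2|\phi(s_0)|\qquad(s\in\mathbb C_+).$$
Moreover, $s_0^2|\phi(s_0)|\le s_1^2|\phi(s_1)|$ for real $s_1\ge s_0$.

*Proof.* Let $\varrho$ be the distance on $\mathbb C_+$ for the metric $|dz|/\operatorname{Re}z$. The map $\sqrt\phi:\mathbb C_+\to\mathbb C_+$ does not increase $\varrho$, and $\log|z|$ is 1-Lipschitz for $\varrho$. Hence $|\log|\phi(s)/\phi(s_0)||\le2\varrho(s,s_0)$. Now use
$$2\cosh\varrho(s,s_0)=\frac{|s|^2+s_0^2}{s_0\operatorname{Re}s},\qquad \varrho(s_1,s_0)=\log\frac{s_1}{s_0}.\qquad\square$$

**Lemma B.2.** If slit functions $\phi_k$ converge to positive limits on a real half-line, then they converge locally uniformly to a slit function.

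*Proof.* Apply Vitali's theorem to $(\sqrt{\phi_k}-1)/(\sqrt{\phi_k}+1)$, which has modulus less than one. The limit has modulus less than one on the half-line, and hence everywhere by the maximum principle. $\square$

**Lemma B.3.** Let $F$ be analytic with $|F|\le C_1$ on $\operatorname{Re}s\ge\sigma_1$, and let $F$ satisfy (17). Then $|F(s)|\le C_1e^{-\tau(\operatorname{Re}s-\sigma_1)}$ on this half-plane.

*Proof.* For $0<\tau'<\tau$, the function $F(s)e^{\tau'(s-\sigma_1)}$ has exponential type. It is bounded on the line $\operatorname{Re}s=\sigma_1$ and on the real half-line. By the Phragmén–Lindelöf theorem it is bounded in both quadrants, and then by $C_1$ in the half-plane. Let $\tau'\to\tau$. $\square$

**Lemma B.4.** Let $F$ be analytic in $\mathbb C_+$ and satisfy (17). Let $|F_0|\le1$ in $\mathbb C_+$, and let $F_0\ge\gamma_0>0$ on the positive real axis. If $|F-F_0|\le\varepsilon|s\tau|^8$ for $\operatorname{Re}s\ge1/\tau$, then $\varepsilon\ge c(\gamma_0)>0$.

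*Proof.* We may assume $\varepsilon\le1$. Then $|F(s)/(s\tau)^8|\le2$ for $\operatorname{Re}s\ge1/\tau$. Lemma B.3 gives $|F(x/\tau)|\le2x^8e^{1-x}$ for $x\ge1$. Choose $x$, depending only on $\gamma_0$, so that this is at most $\gamma_0/2$. Then $\varepsilon x^8\ge\gamma_0/2$. $\square$
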